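# How Many Variables Can Be Partialled Out? A Sharp n/log n Threshold for Logistic and Robust Regression near Elliptical Null Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection by partial correlation rests on root-$n$ inference about one coefficient in a fit with $d$ predictors. This paper asks how large $d$ can be when the fit is a logistic or robust regression that may be misspecified. We consider bounded, smooth, decreasing scores, sub-Gaussian predictors, bounded coefficient vectors and well-conditioned sandwich matrices. When the score is analytic in a strip, we construct an estimator that is asymptotically normal, with the classical sandwich variance, for $d$ up to an explicit multiple of $n/\log n$. The multiple is exact in small neighborhoods of a null model whose predictors are a bounded scale mixture of spherical normals: beyond it, no estimator is uniformly root-$n$ consistent. For logistic regression near normal predictors the threshold is $\pi^2n/\log n$, and no polynomial rate is possible once $d\log n/n\to\infty$. When the score is an entire function of at most Gaussian growth, root-$n$ estimation remains possible for $d\le cn$. For a binary response, this growth condition is also necessary.

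**Keywords and phrases:** Elliptical distribution; logistic regression; minimax lower bound; model misspecification; partial correlation; robust regression; U-statistic; variable selection.

## 1. Introduction

The PC-simple algorithm of Bühlmann, Kalisch and Maathuis (2010) selects variables by testing partial correlations. Li, Liu and Lou (2017) examined its dependence on normality and on the dimension. For elliptical data and $o(\sqrt n)$ controlling variables, they proved that the sample partial correlation is asymptotically normal, with a variance inflated by the kurtosis. They corrected the selection threshold accordingly.

For a binary or heavy-tailed response, least squares is usually replaced by logistic or robust regression. Their two questions then take the following form: (a) how many variables can any method partial out, at the root-$n$ rate, if the model is not assumed exact, and (b) how does this number depend on the distribution of the predictors?

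Much is known for least squares under misspecification. Normal approximation holds for $d=o(n^{1/2})$ (Kuchibhotla, Rinaldo and Wasserman, 2020), and for $d=o(n^{2/3})$ after a bias correction (Chang, Kuchibhotla and Rinaldo, 2023), both up to logarithms. U-statistics of growing order reach nearly linear dimension (Liu et al., 2017; Liu et al., 2026). In particular, Chang and Kuchibhotla (2026) allow $d=o(n/\log^2n)$. They also treat Gevrey functionals of a Banach-space mean, under an effective dimension condition at least as strong.

For nonlinear estimating equations, the classical range is about $n^{1/2}$ (He and Shao, 2000), and the jackknife extends it to about $n^{2/3}$ (Lin et al., 2024). Iterated bias correction reaches $n^\alpha$, $\alpha<1$, in parametric models (Koltchinskii, 2022). Results with $d$ proportional to $n$ rely on a correct model and a special design, typically Gaussian (El Karoui et al., 2013; Sur and Candès, 2019; Chen, Liu and Mukherjee, 2024). To our knowledge, the true limit under misspecification has not been determined, even in order, for logistic regression.

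We find that the limit is set by the complex singularities of the score. Suppose that the score is analytic in a strip of half-width $b$ and in no wider strip. Near the elliptical null models of Section 2.3, the threshold is

$$d_n^*=\frac{4b^2m_1^2}{\bar R\,m_2}\cdot\frac{n}{\log n}. \tag{1.1}$$

Here $m_2/m_1^2$ is the usual asymptotic variance of a coefficient, and $\bar R$ is the largest variance in the scale mixture. Below $d_n^*$, a coefficient can be estimated as accurately as in fixed dimension. Above it, every procedure loses a power of $n$, at least along a subsequence of sample sizes. The positive result holds for general sub-Gaussian predictors and needs neither ellipticity nor sparsity.

The estimator follows the tradition of estimating a polynomial approximation without bias (Robins et al., 2008; Kong and Valiant, 2018; Chang and Kuchibhotla, 2026). Its series is resummed by the change of variable familiar from Barvinok (2016). The main step bounds all its higher-order variances at once, by solving the estimating equation under complex Gaussian noise. This uses standard facts on Gaussian polynomials (Janson, 1997). That unbiased estimation under normal noise requires an entire function is known from measurement error models (Stefanski, 1989). The oscillating perturbations in our lower bound are modeled on those used in deconvolution (Fan, 1991).

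Section 2 gives the estimator and the theorems. Section 3 works out examples, and Section 4 concludes. Proofs are in the Appendix.

## 2. Higher-order partialling approach

### 2.1 Generalized partial correlation

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$. The first coordinate $x_1$ is the predictor under test, and the rest, $x_{\mathcal S}$, are the controlling variables. Given a score $\psi(y,\eta)$, let $\theta^*$ solve

$$E\{\mathbf x\,\psi(y,\mathbf x^T\theta)\}=0. \tag{2.1}$$

No regression model is assumed.

**Definition 1** (Generalized partial correlation). Let $\theta_{\mathcal S}$ solve (2.1) with $x_{\mathcal S}$ in place of $\mathbf x$. Then $\rho_\psi(y,x_1\mid x_{\mathcal S})$ is the cosine, in $L^2$, between $\psi(y,x_{\mathcal S}^T\theta_{\mathcal S})$ and the least squares residual of $x_1$ on $x_{\mathcal S}$.

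For centered variables and $\psi=y-\eta$, this is the ordinary partial correlation. Its numerator is $E\{x_1\psi(y,x_{\mathcal S}^T\theta_{\mathcal S})\}$. Hence, when the roots are unique, $\rho_\psi=0$ if and only if $\theta_1^*=0$. We therefore study $a^T\theta^*$ for a unit vector $a$.

Primes on scores denote derivatives in $\eta$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_q$ for the Euclidean, operator and $L^q$ norms. With $\psi^*=\psi(y,\mathbf x^T\theta^*)$, put

$$H=-E\{\mathbf x\mathbf x^T\psi'(y,\mathbf x^T\theta^*)\},\qquad V=E(\mathbf x\mathbf x^T\psi^{*2}),\qquad s_n=\frac{\operatorname{tr}(H^{-1}VH^{-1})}{n}.$$

### 2.2 An estimation algorithm

For a map $\Psi$ holomorphic near $0\in\mathbb C^d$, the equation $\delta=\zeta\Psi(\delta)$ has a unique power series solution $\delta=\sum_{k\ge1}\zeta^k\delta_k[\Psi]$. For example, $\delta_1=\Psi(0)$ and $\delta_2=D\Psi(0)\Psi(0)$. Each $\delta_k$ is a homogeneous polynomial of degree $k$ in finitely many derivatives of $\Psi$ at $0$. Let $\delta_k(\Psi_1,\dots,\Psi_k)$ be its symmetric multilinear form.

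Given $\beta\in(0,1)$, define

$$\chi(w)=\frac{\log(1-\beta w)}{\log(1-\beta)},\qquad w_0=\frac{1+\beta}{2\beta},\qquad L=\Big\lceil\frac{\log n}{\log w_0}\Big\rceil .$$

Let $\pi_k$ be the sum of the coefficients of $w^0,\dots,w^L$ in $\chi(w)^k$. The algorithm also uses an entire function $\varphi(y,\cdot)$ that approximates $\psi(y,\cdot)$.

**Algorithm 1.**

*Step 1.* Split the sample into $J$ equal folds, discarding fewer than $J$ observations.

*Step 2.* On one fold, let $\tilde\theta$ solve the sample version of (2.1). Take $\tilde\theta=0$ if there is no solution.

*Step 3.* For $i$ outside that fold, put $\Psi_i(\delta)=\delta+\mathbf x_i\varphi\{y_i,\mathbf x_i^T(\tilde\theta+\delta)\}$. Let $U_k$ be the average of $a^T\delta_k(\Psi_{i_1},\dots,\Psi_{i_k})$ over all $k$-subsets of these observations. Compute $a^T\tilde\theta+\sum_{k=1}^L\pi_kU_k$.

*Step 4.* Let $T_n$ be the average of the results over the $J$ choices of fold.

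### 2.3 Theoretical properties

The law of $(\mathbf x,y)$ may change with $n$. The score and the constants below do not.

- **(D1)** $\psi$ is twice continuously differentiable in $\eta$, $\psi'<0$, and $|\psi|,|\psi'|,|\psi''|\le B$.
- **(D2)** $E\exp(v^T\mathbf x)\le2\exp(K|v|^2/2)$ for all $v\in\mathbb R^d$.
- **(D3)** Equation (2.1) has a root with $|\theta^*|\le B$, and $H,V\succeq\lambda I$ for some $\lambda>0$.
- **(D4)** $\varphi(y,\cdot)$ is entire and real on $\mathbb R$, where $|\varphi-\psi|+|\varphi'-\psi'|\le\varepsilon_n\le n^{-1/2}$. For some $q>2$ and $r=r_n\in[n^{-1/4},1]$, we have $\|\varphi^{(j)}(y,\mathbf x^T\theta)\|_q\le M$ for $j=0,1,2$ and all $\theta$ in
$$\mathcal T=\{\theta\in\mathbb C^d:|\operatorname{Re}\theta-\theta^*|\le1,\ |\operatorname{Im}\theta|\le r\}.$$

These conditions require no moments of $y$. Under (D1), equation (2.1) is the stationarity condition of a convex risk, so the root in (D3) is unique. Put $\gamma=d/n+n^{-1/2}$.

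**Theorem 1.** Fix $\kappa\in(0,1)$. There are $J,\beta,c,C$, depending only on $\kappa$ and the constants in (D1)–(D4), with the following property. If these conditions hold, $d\le cn$ and $s_n\le2(1-\kappa)r^2$, then

$$\sqrt n\,(T_n-a^T\theta^*)=\frac1{\sqrt n}\sum_{i=1}^na^TH^{-1}\mathbf x_i\psi_i^*+\mathrm{Rem}_n .$$

For large $n$, $E(\mathrm{Rem}_n^21_{\mathcal A_n})\le C(\gamma+n\varepsilon_n^2)$ for events with $P(\mathcal A_n)\to1$. Both statements are uniform over such laws and unit vectors $a$.

We verify (D4) for two classes of scores.

- **(E1)** Each $\psi(y,\cdot)$ extends analytically to $|\operatorname{Im}z|<b$. The extension is bounded, uniformly in $y$, on every narrower strip.
- **(E2)** Each $\psi(y,\cdot)$ is entire, and $\sup_y|\psi(y,z)|\le C_0\exp(C_0|z|^2)$ for some $C_0$.

**Theorem 2.** Assume (D1)–(D3). For suitable $\varphi$, $J$ and $\beta$, the following hold uniformly over the laws concerned.

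(a) Assume (E1) and fix $\bar s<4b^2$. If $Ks_n\log n\le\bar s$, then

$$\frac{\sqrt n\,(T_n-a^T\theta^*)}{(a^TH^{-1}VH^{-1}a)^{1/2}}\to N(0,1)$$

in distribution. Here $H$ and $V$ may be replaced by their sample versions at $\tilde\theta$, computed outside its fold.

(b) Assume (E2). There is $c>0$ such that $T_n-a^T\theta^*=O_P(n^{-1/2})$ whenever $d\le cn$. The normal limit in (a) holds whenever $d=o(n)$.

Theorem 2 also permits selection among a very large number of candidates, given a common controlling set.

**Corollary 1.** Assume (D1) and (E1). Suppose that each of $p\ge2$ candidates $x_j$, together with $x_{\mathcal S}$ and $y$, satisfies (D2) and (D3). Let $\theta_{(j)}$ be the coefficient of $x_j$ in that fit. There are $c,C>0$ and estimators $\hat\theta_{(j)}$ such that, if $d\le cn/(\log p\,\log n)$ and $n$ is large,

$$P\Big\{\max_{j\le p}|\hat\theta_{(j)}-\theta_{(j)}|\le C\sqrt{\log p/n}\Big\}\ge1-1/p .$$

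We next show that the constant $4b^2$ is exact. Let $P_0$ be the *elliptical null model*

$$\mathbf x=\sqrt R\,g,\qquad g\sim N(0,I_d)\text{ independent of }(y,R). \tag{2.2}$$

The law of $(y,R)$ is fixed and arbitrary, subject to $R>0$ and $\bar R=\operatorname{ess\,sup}R<\infty$. Put

$$m_1=-E\{R\psi'(y,0)\},\qquad m_2=E\{R\psi(y,0)^2\},$$

and assume $m_2>0$. Under $P_0$, we have $\theta^*=0$ and $s_n=dm_2/(nm_1^2)$.

Let $\mathcal N(\nu)$ consist of all laws that are within total variation distance $\nu$ of $P_0$ and satisfy (D2) with $K=\bar R+\nu$. Throughout, $\nu>0$ is fixed and small enough for (D3) to hold on $\mathcal N(\nu)$; see Lemma 3.

Consider testing $\theta_1^*=0$ against $|\theta_1^*|\ge\Delta$ within $\mathcal N(\nu)$. Let $\Delta_n$ be the infimum of those $\Delta$ for which some test has maximal Type I and Type II error probabilities summing to at most $1/2$. A uniformly root-$n$ consistent estimator would give $\Delta_n=O(n^{-1/2})$.

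**Theorem 3.** Assume (D1) and (E1), and suppose that no $\psi(y,\cdot)$ extends analytically to a wider strip. Let $d\le n$, and define $d_n^*$ by (1.1).

(a) If $\limsup d/d_n^*<1$, then for all small $\nu$ the normal limit of Theorem 2(a) holds uniformly on $\mathcal N(\nu)$. In particular, $\Delta_n=O(n^{-1/2})$.

(b) If $\liminf d/d_n^*>1$, then for every $\nu$ there is $c>0$ such that $\Delta_n\ge n^{-1/2+c}$ for infinitely many $n$.

(c) For the logistic and hyperbolic tangent scores of Section 3, every $\nu$ and $d\ge d_n^*$,

$$\Delta_n\ge n^{-\frac12\sqrt{d_n^*/d}\,-\,o(1)}\qquad\text{as }n\to\infty .$$

The last theorem is a converse to Theorem 2(b).

**Theorem 4.** Assume (D1), take $R=1$ in (2.2), and let $d=\lfloor\gamma_0n\rfloor$ with $0<\gamma_0\le1$. Suppose that $\Delta_n=O(n^{-1/2})$ for some $\nu$. Then, for $P_0$-almost every $y$, the function $\psi(y,\cdot)$ is entire and $|\psi(y,z)|\le C_y\exp(C|z|^2)$.

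Suppose that $y$ is binary and both values have positive probability. Under (D1), Theorems 2(b) and 4 then show that root-$n$ estimation near the normal null model is possible for some positive ratio $d/n$ if and only if (E2) holds.

## 3. Examples

Table 1 lists scores that satisfy (D1). Here $\Phi$ is the standard normal distribution function, and $c>0$ is a tuning constant.

**Table 1.** Dimension up to which root-$n$ estimation is possible near model (2.2).

| Fit | $\psi(y,\eta)$ | $b$ | Dimension |
|---|---|---|---|
| Logistic | $y-(1+e^{-\eta})^{-1}$, $y\in\{0,1\}$ | $\pi$ | $\pi^2(ER/\bar R)\,n/\log n$, sharp |
| Hyperbolic tangent | $\tanh\{(y-\eta)/c\}$ | $\pi c/2$ | (1.1), sharp |
| Pseudo-Huber | $(y-\eta)/\sqrt{c^2+(y-\eta)^2}$ | $c$ | (1.1), sharp |
| Normal link | $y-\Phi(\eta)$, $y\in\{0,1\}$ | entire | at least a multiple of $n$ |
| Smoothed sign | $2\Phi(y-\eta)-1$ | entire | at least a multiple of $n$ |

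For the logistic score, $m_1=m_2=ER/4$. Normal predictors therefore give the threshold $\pi^2n/\log n$. The mixture $0.9N(0,I)+0.1N(0,9I)$, used in the simulations of Li, Liu and Lou (2017), has $ER/\bar R=1/5$ and divides the threshold by five. Non-normality thus enters through the largest scale, and the kurtosis does not determine the threshold. A component with high variance and very small fixed weight barely changes the kurtosis, but it can lower the threshold by any factor.

For the three scores that depend on $y-\eta$, replacing $y$ by $y+\mathbf x^T\theta_0$ shifts $\theta^*$ by $\theta_0$. Their entries therefore also hold near elliptical linear models with design (2.2) and any bounded coefficient vector.

## 4. Conclusion

For bounded smooth scores, the number of variables that can be partialled out under misspecification is governed by analytic continuation of the score. A singularity at distance $b$ from the real line gives the exact threshold (1.1) near elliptical null models. Entire scores of at most Gaussian growth allow linearly many variables.

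We have not determined the exact rate above the threshold, or the best constant in Theorem 2(b). The lower bounds use slightly misspecified laws, so they do not apply when a model is known to be exact. The results are asymptotic, and direct evaluation of Algorithm 1 takes $n^{O(\log n)}$ operations.

## References

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Bühlmann, P., Kalisch, M. and Maathuis, M. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika* 97, 261–278.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

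El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110, 14557–14562.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* 73, 120–135.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.* 50, 2386–2415.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Kuchibhotla, A. K., Rinaldo, A. and Wasserman, L. (2020).Erry–Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv:2007.09751.

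Li, R., Liu, J. and Lou, L. (2017). Variable selection via partial correlation. *Statist. Sinica* 27, 983–996.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv preprint.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, N., Li, C., Gu, Y. and Liu, L. (2026). Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 4335–4358.

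Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.* 116, 14516–14525.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A: Proof of Theorem 1

We use Dudley's and Chevet's inequalities, Gaussian concentration, and the following standard fact (Vershynin, 2018). Take $m\ge d+t$ independent copies of a sub-Gaussian vector in $\mathbb R^d$. With probability at least $1-2e^{-t}$, the sample mean and the sample second moment matrix are within $C\sqrt{(d+t)/m}$ of their expectations.

We take $J$ to divide $n$. Discarding fewer than $J$ observations changes the expansion by $O(n^{-1/2})$ in $L^2$.

**Lemma 1.** Assume (D1)–(D3). For fixed $J$ and small $\gamma$, we have $|\tilde\theta-\theta^*|\le C_J\sqrt\gamma$ with probability tending to one.

*Proof.* Let $F_\psi(\theta)$ be the left side of (2.1), and let $\hat F$ be its sample version on the fold. With probability tending to one, both are $C$-Lipschitz. For unit $u$ and small $t>0$,

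$$u^TF_\psi(\theta^*+tu)\le-\lambda t+Ct^2\le-\lambda t/2 .$$

Take a net of the unit sphere with mesh $\lambda/(16C)$ and size $e^{O(d)}$. By a union bound, $|(\hat F-F_\psi)(\theta^*+tu)|\le C'\sqrt{J\gamma}$ on the net, with probability tending to one. On the whole sphere the bound increases by at most $\lambda t/8$.

Choose $t=8C'\sqrt{J\gamma}/\lambda$. Then $u^T\hat F(\theta^*+tu)<0$ for every unit $u$. Since $-\hat F$ is the gradient of a convex function, it has a root, and all its roots lie within $t$ of $\theta^*$. ∎

Let $Z\in\mathbb C^N$ have independent coordinates $(Z_j'+iZ_j'')/\sqrt2$, where $Z_j'$ and $Z_j''$ are independent standard normal.

**Lemma 2.** Let $f(z)=\sum c_{j_1\cdots j_k}z_{j_1}\cdots z_{j_k}$ have symmetric coefficients, with $1\le k\le L$. If $|\nabla f(Z)|\le A$ with probability at least $1-9^{-L}/4$, then $k!\sum|c_{j_1\cdots j_k}|^2\le2A^2$.

*Proof.* Put $X=|\nabla f(Z)|^2$. Distinct monomials in $Z$ are orthogonal and $E|Z_j|^{2m}=m!$, so $EX=k\cdot k!\sum|c_{j_1\cdots j_k}|^2$.

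A real polynomial $Y$ of degree at most $L$ in normal variables satisfies $\|Y\|_4\le3^{L/2}\|Y\|_2$ (Janson, 1997, Chapter 5). Minkowski's inequality then gives $\|X\|_2\le3^LEX$. By the Cauchy–Schwarz inequality, $EX\le A^2+EX/2$. ∎

**Proof of Theorem 1.** Choose $J$ with $J/(J-1)\le1+\kappa/4$. Put $n'=n(J-1)/J$ and $\tau_0=1+\kappa/8$. We condition on a pilot $\tilde\theta$ that satisfies the bound of Lemma 1.

Since $\|H\|\le C$ and $V\succeq\lambda I$, we have $d/n\le Cs_n$. Hence $\sqrt\gamma\le Cr$. The constants in Steps 1–3 do not depend on $\beta$.

*Step 1. Reduction to a polynomial.* Put $\xi(\theta)=\mathbf x\varphi(y,\mathbf x^T\theta)$ and $F=E\xi$. By (D2), (D4) and Hölder's inequality, for $\theta\in\mathcal T$ and complex unit vectors $u,v,v'$,

$$\|u^T\xi(\theta)\|_2+\|u^TD\xi(\theta)v\|_2+\|u^TD^2\xi(\theta)[v,v']\|_2\le C. \tag{A.1}$$

In particular, $\xi$ is holomorphic as an $L^2$-valued map in the interior of $\mathcal T$. Since $\mathcal T$ is convex,

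$$\|DF(\theta)+H\|+\|u^T\{\xi(\theta)-\mathbf x\psi^*\}\|_2\le C(|\theta-\theta^*|+\varepsilon_n). \tag{A.2}$$

Let $e_1,e_2,\dots$ be a real orthonormal basis of the mean-zero, square integrable functions of $(\mathbf x,y)$. Put $F_j=E(e_j\xi)$. For finite $N$ and $z\in\mathbb C^N$, define

$$Y_z=F+\sum_{j\le N}z_jF_j,\qquad \Psi_z(\delta)=\delta+Y_z(\tilde\theta+\delta),\qquad f(z)=\sum_{k=1}^L\pi_k\,a^T\delta_k[\Psi_z].$$

Let $f_k$ be the homogeneous part of $f$ of degree $k$.

Write $\Psi_i=E\Psi_i+(\Psi_i-E\Psi_i)$ in Step 3 of Algorithm 1, and expand by multilinearity. The output of that step becomes

$$a^T\tilde\theta+f(0)+\sum_{k=1}^LU(h_k), \tag{A.3}$$

where $U(h_k)$ is a U-statistic with a symmetric, completely degenerate kernel $h_k$ of order $k$. Again by multilinearity, the symmetric coefficients of $f_k$ are the inner products $\langle h_k,e_{j_1}\otimes\cdots\otimes e_{j_k}\rangle$.

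The terms $U(h_k)$ are centered and mutually orthogonal. Since $L=O(\log n)$, for large $n$,

$$\operatorname{var}U(h_k)=\|h_k\|_2^2\Big/\binom{n'}k\le\frac{2\,k!\,\|h_k\|_2^2}{(n')^k}. \tag{A.4}$$

All bounds below are uniform in $N$.

*Step 2. A good event for the complex noise.* Put $G=(n')^{-1/2}\sum_{j\le N}Z_jF_j$. We claim that for large $n$, with probability at least $1-9^{-L}/4$,

$$|G(\tilde\theta)|+\sup_{\theta\in\mathcal T}\|DG(\theta)\|\le C\sqrt\gamma, \tag{A.5}$$

$$\sup_{|\tau|\le1}\big|\operatorname{Im}\{\tau H^{-1}G(\tilde\theta)\}\big|\le\Big(\frac{ns_n}{2n'}\Big)^{1/2}+C\gamma^{3/4}. \tag{A.6}$$

Consider the Gaussian process $\sqrt{n'}\,u^TDG(\theta)v$. By Bessel's inequality and (A.1), it has bounded variance and is Lipschitz in $L^2$ on a bounded subset of $\mathbb R^{6d}$. Dudley's inequality and Gaussian concentration bound its supremum by $C(\sqrt d+\sqrt L)$ with the required probability. The same argument applies to $G(\tilde\theta)$. This proves (A.5).

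Because $\tilde\theta$ is real, $H^{-1}G(\tilde\theta)=(W'+iW'')/\sqrt2$, where $W'$ and $W''$ are independent real $N(0,\Gamma)$ vectors. Moreover,

$$\Gamma\preceq H^{-1}E\{\xi(\tilde\theta)\xi(\tilde\theta)^T\}H^{-1}/n'.$$

By (A.2), $\operatorname{tr}\Gamma\le ns_n/n'+C\gamma^{3/2}$ and $\|\Gamma\|\le C/n$.

The left side of (A.6) is $2^{-1/2}$ times the operator norm of the $d\times2$ matrix $(W',W'')$. Chevet's inequality and Gaussian concentration bound this norm by $\sqrt{\operatorname{tr}\Gamma}+C\sqrt{L/n}$. This proves (A.6).

*Step 3. Solving the perturbed equation.* For $|w|\le w_0$, we have $(1-\beta)/2\le|1-\beta w|\le2$ and $|\arg(1-\beta w)|\le\pi/2$. Hence $\zeta=\chi(w)$ lies within $\varrho=2/|\log(1-\beta)|$ of some $\zeta_0\in[0,1]$. Define

$$A(\zeta)=\zeta\{(1-\zeta)I+\zeta H\}^{-1}.$$

Then $A(\zeta_0)$ is real and $\|A(\zeta_0)H\|\le1$. For small $\varrho$, we also have $\|A(\zeta)-A(\zeta_0)\|\le C\varrho$.

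Work on the event of Step 2. Let $z=\tau Z/\sqrt{n'}$ with $|\tau|\le\tau_0$, so that $Y_z=F+\tau G$. The equation $\delta=\zeta\Psi_z(\delta)$ is equivalent to

$$\delta=A(\zeta)\{Y_z(\tilde\theta)+\mathcal R(\delta)\},\qquad \mathcal R(\delta)=Y_z(\tilde\theta+\delta)-Y_z(\tilde\theta)+H\delta. \tag{A.7}$$

Consider the closed convex set

$$\mathcal D=\{\delta\in\mathbb C^d:|\delta|\le C_1\sqrt\gamma,\ |\operatorname{Im}\delta|\le(1-\kappa/8)r\}.$$

By (A.2) and (A.5), $|Y_z(\tilde\theta)|\le C\sqrt\gamma$, and $\|D\mathcal R\|\le C(1+C_1)\sqrt\gamma$ on $\mathcal D$. Fix $C_1$ large. For small $\gamma$, the right side of (A.7) is $1/2$-Lipschitz on $\mathcal D$, and its norm is less than $C_1\sqrt\gamma$.

The vector $A(\zeta_0)F(\tilde\theta)$ is real. By (A.6), the imaginary part of the right side of (A.7) therefore has norm at most

$$\tau_0\Big(\frac{ns_n}{2n'}\Big)^{1/2}+C(\varrho+\gamma^{1/4})\sqrt\gamma\ \le\ (1-\kappa/4)r+C(\varrho+\gamma^{1/4})r .$$

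Choose $\beta$ close to one, and then $c$ small. For large $n$, the right side of (A.7) now maps $\mathcal D$ into its interior.

It thus has a unique fixed point $\delta(\zeta,z)$ in $\mathcal D$. By the implicit function theorem, this is holomorphic in $(\zeta,z)$ near all the values considered. It vanishes at $\zeta=0$, so its Taylor coefficients in $\zeta$ are the $\delta_k[\Psi_z]$.

Differentiating (A.7) gives

$$\frac{\partial(a^T\delta)}{\partial z_j}=E\{e_j\,u^T\xi(\tilde\theta+\delta)\},\qquad u^T=a^T\{I-A(\zeta)D\mathcal R(\delta)\}^{-1}A(\zeta).$$

By Bessel's inequality and (A.1), this gradient has norm at most $C$. At $\zeta=1$ we have $A(1)=H^{-1}$. By (A.2), the gradient is then within $C\sqrt\gamma$ of the vector $v^*$ with coordinates $v_j^*=E(e_j\,a^TH^{-1}\mathbf x\psi^*)$.

*Step 4. Bias and variance.* By the definition of $\pi_k$, $f(z)$ is the Taylor polynomial of degree $L$ of $w\mapsto a^T\delta\{\chi(w),z\}$, evaluated at $w=1$. Note that $\chi(1)=1$ and $w_0^{-L}\le1/n$. Cauchy's estimates on $|w|=w_0$ give

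$$|f(0)-a^T\delta(1,0)|\le C/n,\qquad\sup_{|\tau|\le\tau_0}\big|\nabla f(\tau Z/\sqrt{n'})-v^*\big|\le C\sqrt\gamma. \tag{A.8}$$

The point $\tilde\theta+\delta(1,0)$ is a root of $F$ within $C\sqrt\gamma$ of $\theta^*$. By (A.2), $|F(\theta^*)|\le C\varepsilon_n$, and $DF=-H+O(\sqrt\gamma)$ on the segment between these points. The root is therefore within $C\varepsilon_n$ of $\theta^*$. Hence the bias of (A.3) is $O(\varepsilon_n+1/n)$.

Take $\tau=0$ in (A.8) and let $N$ increase. Parseval's identity gives $\|h_1-a^TH^{-1}\mathbf x\psi^*\|_2\le C\sqrt\gamma$.

For $k\ge2$, the vector $\nabla f_k(Z/\sqrt{n'})$ is the coefficient of $\tau^{k-1}$ in $\nabla f(\tau Z/\sqrt{n'})-v^*$. By Cauchy's estimate, its norm is at most $C\sqrt\gamma\,\tau_0^{1-k}$ on the good event. Apply Lemma 2 to $z\mapsto f_k(z/\sqrt{n'})$, let $N$ increase, and use (A.4). This yields

$$\operatorname{var}U(h_k)\le C\gamma\,\tau_0^{2-2k}/n,\qquad2\le k\le L .$$

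These variances sum to $O(\gamma/n)$. Finally, averaging over the folds gives each observation the weight $1/n$ in the linear term. Take $\mathcal A_n$ to be the event that all $J$ pilots satisfy the bound of Lemma 1. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2(a).** Fix a small $\kappa>0$ and put $b'=(1-\kappa)b$. Let $k$ be a real, even Schwartz function whose Fourier transform is supported in $[-1,1]$ and has integer translates summing to one. Let $\psi_j(y,\cdot)$ be the convolution of $\psi(y,\cdot)$ with $e^{ij\eta}k(\eta)$.

Shifting the contour of integration by $\pm ib'$ gives $|\psi_j|\le Ce^{-b'|j|}$ on $\mathbb R$. Thus $\psi=\sum_{j\in\mathbb Z}\psi_j$. Each $\psi_j$ is entire of exponential type at most $|j|+1$. Bernstein's inequality and the Phragmén–Lindelöf principle give

$$|\psi_j^{(l)}(y,\eta+iv)|\le C(|j|+1)^l\exp\{-b'|j|+(|j|+1)|v|\},\qquad l=0,1,2.$$

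Now set

$$\varphi=\sum_{|j|\le\Lambda}\psi_j,\qquad\Lambda=\Big\lceil\frac{(1+\kappa)\log n}{2b'}\Big\rceil,\qquad q=2+2\kappa,\qquad r^2=\frac{\bar s}{2(1-\kappa)K\log n}.$$

Then $\varepsilon_n=O(\Lambda e^{-b'\Lambda})=o(n^{-1/2})$ and $s_n\le2(1-\kappa)r^2$. For $\theta\in\mathcal T$, condition (D2) gives

$$\|\varphi^{(l)}(y,\mathbf x^T\theta)\|_q\le C\sum_{j=0}^{\Lambda}(j+1)^2\exp\{-b'j+qKr^2(j+1)^2/2\}.$$

Since $\bar s<4b^2$, for small $\kappa$ we have

$$\frac{qKr^2(\Lambda+1)}2\to\frac{(1+\kappa)^2\bar s}{4(1-\kappa)b'}<b'.$$

The sum is therefore bounded, and (D4) holds. Also $d\le Cns_n=o(n)$.

Theorem 1 and Lyapunov's theorem give the normal limit. Given $\tilde\theta$, the sample versions of $H$ and $V$ are sample second moment matrices of sub-Gaussian vectors. Their errors are $O_P(\sqrt\gamma)$ in operator norm, by Lemma 1 and the fact recalled in Appendix A. ∎

**Proof of Theorem 2(b).** Take $\varphi=\psi$. By Cauchy's estimates, $\psi'$ and $\psi''$ obey a bound of the form (E2). All three functions are bounded on $\mathbb R$.

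Let $z=\eta+iv$ with $v\ne0$. In the half-disc of radius $2|z|$ that contains $z$, the arc has harmonic measure at most $|v|/|z|$ from $z$. The two-constants theorem gives

$$|\psi^{(l)}(y,z)|\le C\exp(C|v||z|),\qquad l=0,1,2.$$

By (D2) and $|\theta^*|\le B$, condition (D4) holds with $q=4$, $\varepsilon_n=0$ and a small constant $r$. Since $s_n\le Cd/n$, Theorem 1 applies with $\kappa=1/2$ when $c$ is small. The normal limit follows as in (a). ∎

**Proof of Corollary 1.** Split the sample into $\lceil16\log p\rceil$ blocks of equal size $n_0$. For small $c$, we have $n_0\to\infty$ and $Ks_{n_0}\log n_0\le b^2$. By Theorem 2(a), each block estimate of $\theta_{(j)}$ errs by more than $C/\sqrt{n_0}$ with probability at most $1/4$.

Let $\hat\theta_{(j)}$ be the median of the block estimates. By Hoeffding's inequality, it errs by more than this amount with probability at most $p^{-2}$. A union bound completes the proof. ∎

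## Appendix C: Proofs of Theorems 3 and 4

In this appendix, (D1) holds and $s_n=dm_2/(nm_1^2)$ refers to $P_0$. We write $F_Q$ for the left side of (2.1) under a law $Q$.

**Lemma 3.** For small $\nu$, every $Q\in\mathcal N(\nu)$ has a unique root $\theta^*$, and

$$|\theta^*|+\|H-m_1I\|+\|V-m_2I\|\le C\sqrt\nu .$$

*Proof.* By the Cauchy–Schwarz inequality,

$$|E_QX-E_{P_0}X|\le\{2\nu(E_QX^2+E_{P_0}X^2)\}^{1/2}.$$

Apply this to $u^T\mathbf x\psi$, $(u^T\mathbf x)^2\psi'$ and $(u^T\mathbf x)^2\psi^2$ for unit $u$, and use (D1) and (D2). The first choice gives $F_Q(\theta)=-m_1\theta+O(|\theta|^2+\sqrt\nu)$. So $\theta^TF_Q(\theta)<0$ on a sphere of radius $C\sqrt\nu$, and convexity gives a root inside it. The other two choices give the matrix bounds, which imply uniqueness. ∎

**Lemma 4.** Fix $\nu$ and $\kappa>0$. There are an event $\mathcal E$ of positive probability determined by $R$, nondegenerate normal densities $p_{y,R}$, and constants $c,C>0$, all free of $n$, with the following property. Put

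$$W_{y,R}(\omega)=\int e^{i\omega\eta}\psi(y,\eta)p_{y,R}(\eta)\,d\eta,\qquad\mathcal W(\omega)=E\{1_{\mathcal E}|W_{y,R}(\omega)|\}.$$

If $d\to\infty$ and $d\le n$, then for all large $n$,

$$\Delta_n\ge c\sqrt{d/n}\ \sup_{\omega\ge\omega_n}\mathcal W(\omega),\qquad\omega_n=(1+\kappa)\Big(\frac{\log n}{\bar Rs_n}\Big)^{1/2}+C\sqrt{\log n}.$$

*Proof.* Fix a small $\epsilon>0$. Put $\mathcal E=\{R\ge(1-\epsilon)\bar R\}$ and $\ell=\sqrt R\,\psi(y,0)$. Then $\ell$ is bounded and $E\ell^2=m_2$.

*Step 1. The null laws.* Let $u$ be a unit vector with $u_1=0$, and let $\sigma>0$ be a small constant. Under $Q_{u,0}$, put

$$\mathbf x=\sqrt R\,(g+\sigma\ell u).$$

Let $g_0=u^Tg$. The root of (2.1) is $tu$, where $t$ solves

$$E\big[\sqrt R\,(g_0+\sigma\ell)\,\psi\{y,t\sqrt R\,(g_0+\sigma\ell)\}\big]=0.$$

At $(\sigma,t)=(0,0)$ the left side vanishes, and its partial derivatives are $m_2$ and $-m_1$. For small $\sigma$ there is thus a solution $t\ge(1-\epsilon)\sigma m_2/m_1$, which does not depend on $u$ or $n$. In particular, $\theta_1^*=0$ under $Q_{u,0}$.

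Let $p_{y,R}$ be the conditional density of $\eta=tu^T\mathbf x$ given $(y,R)$.

*Step 2. The alternatives.* Fix $\omega$. For $0<\alpha\le1/2$, define $Q_{u,\alpha}$ by giving $(\mathbf x,y,R)$ the density $1+\alpha\operatorname{sign}(x_1)h(u)$ with respect to its null law, where

$$h(u)=1_{\mathcal E}\cos\{\omega tu^T\mathbf x-\arg W_{y,R}(\omega)\}.$$

The joint law of $(y,R,x_2,\dots,x_d)$ is unchanged.

Both laws of $(\mathbf x,y)$ are within total variation distance $\alpha+C\sigma$ of $P_0$. They also satisfy

$$E\exp(v^T\mathbf x)\le(1+\alpha)\exp(\bar R|v|^2/2+C\sigma|v|).$$

Hence they belong to $\mathcal N(\nu)$ when $\alpha$ and $\sigma$ are small.

For $Q=Q_{u,\alpha}$, only the first coordinate of $F_Q(tu)$ can be nonzero. It equals

$$\alpha\sqrt{2/\pi}\;E\{1_{\mathcal E}\sqrt R\,|W_{y,R}(\omega)|\}.$$

Also $F_Q(tu)=\bar H(\theta^*-tu)$, where $\bar H$ is the average of $-DF_Q$ along the segment. This matrix is positive definite with $\|\bar H\|\le C$, so $(\bar H^{-1})_{11}\ge1/C$. Therefore

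$$\theta_1^*\ge c\,\alpha\,\mathcal W(\omega)\quad\text{under every }Q_{u,\alpha}. \tag{C.1}$$

*Step 3. Posterior spread.* Draw $u$ uniformly from the unit sphere of $\mathbb R^{d-1}$, and reveal the $R_i$ to the statistician. Put $X_i=(x_{i2},\dots,x_{id})^T/\sqrt{R_i}$. The variables $u$ and $\mathcal X=(y_i,R_i,X_i)_{i\le n}$ have the same joint law under both mixtures.

Condition on all $(y_i,R_i)$, and put

$$N=\sum_i\ell_i^2,\qquad\bar X=N^{-1}\sum_i\ell_iX_i,\qquad\tilde X_i=X_i-\ell_i\bar X .$$

Then $\bar X=\sigma u+N(0,I/N)$ is sufficient for $u$. The array $(\tilde X_i)$ is centered normal with covariance $(I_n-\boldsymbol\ell\boldsymbol\ell^T/N)\otimes I$, where $\boldsymbol\ell=(\ell_i)$. It is independent of $(u,\bar X)$.

Let $u'$ be a second, conditionally independent draw from the posterior of $u$ given $\mathcal X$. Put $\Gamma_n=d/(d+n\sigma^2m_2)$. We claim that, except on an event of unconditional probability at most $Ce^{-c_1d}$,

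$$N\ge nm_2/2,\qquad\min_\pm|u\pm u'|^2\ge2(1-\epsilon)\Gamma_n. \tag{C.2}$$

By Hoeffding's inequality, $N/(nm_2)$ is close to one. By normal and chi-square tail bounds, the squared sine of the angle between $u$ and $\bar X$ is then at least $(1-\epsilon/2)\Gamma_n$. The same holds for $u'$, since $(u',\bar X)$ and $(u,\bar X)$ have the same law.

The posterior is invariant under rotations that fix $\bar X$. The components of $u$ and $u'$ orthogonal to $\bar X$ therefore have independent uniform directions, whose inner product is at most $\epsilon/2$ in absolute value. Each of these statements fails with probability at most $Ce^{-c_1d}$. Together they give (C.2), an event that does not involve $(\tilde X_i)$.

*Step 4. Distance between the mixtures.* Under the null mixture, the signs of the $x_{i1}$ are independent, symmetric and independent of $\mathcal X$. The chi-square divergence between the mixtures thus satisfies

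$$1+\chi^2=E\prod_{i=1}^n\{1+\alpha^2h_i(u)h_i(u')\}. \tag{C.3}$$

Choose $\alpha^2=c_2d/n$, with $c_2\le c_1/2$ small. The event on which (C.2) fails contributes at most $C\exp(\alpha^2n-c_1d)=o(1)$.

On (C.2), expand the product over subsets $I$ of $\{1,\dots,n\}$, and integrate over $(\tilde X_i)$. Only subsets whose observations all lie in $\mathcal E$ contribute. Write the cosines as exponentials. Then $\prod_{i\in I}h_i(u)h_i(u')$ is an average of terms $\exp(i\sum_{j\in I}v_j^T\tilde X_j)$, multiplied by factors of modulus one that do not involve $(\tilde X_i)$. Here $v_j=\omega t\sqrt{R_j}(\pm u\pm u')$. By the Cauchy–Schwarz inequality,

$$\operatorname{var}\sum_{j\in I}v_j^T\tilde X_j=\sum_{j\in I}|v_j|^2-\frac1N\Big|\sum_{j\in I}\ell_jv_j\Big|^2\ge\Big(1-\frac{C|I|}n\Big)\sum_{j\in I}|v_j|^2 .$$

For $|I|\le\epsilon n/C$, the conditional expectation therefore has modulus at most

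$$\exp\{-(1-\epsilon)^3\omega^2t^2\bar R\,\Gamma_n|I|\}.$$

By the lower bound on $t$,

$$\frac{\log n}{(1-\epsilon)^3t^2\bar R\,\Gamma_n}\le\frac{\log n}{(1-\epsilon)^5\bar Rs_n}+C\log n\le\omega_n^2,$$

provided that $\epsilon$ is small and the constant in $\omega_n$ is large. For $\omega\ge\omega_n$, these subsets thus contribute at most $(1+\alpha^2/n)^n\le e^{1/4}$ to (C.3). The larger subsets contribute at most $2^n\alpha^{2\epsilon n/C}$, which is $o(1)$ when $c_2$ is small.

Hence $\chi^2<1$ for large $n$, uniformly in $\omega\ge\omega_n$. Every test then has error probabilities summing to at least $1-\sqrt{\chi^2}/2>1/2$. The lemma follows from (C.1). ∎

**Proof of Theorem 3.** By (1.1), $\bar Rs_n\log n=4b^2d/d_n^*$.

(a) By Lemma 3, the quantity $Ks_n\log n$ computed under any $Q\in\mathcal N(\nu)$ is at most $(1+C\sqrt\nu)\,4b^2d/d_n^*$. For small $\nu$, Theorem 2(a) applies.

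(b) For small $\kappa$ and large $n$, we have $\omega_n\le\bar\omega_n=(1-\kappa)\log n/(2b)$. Put $b'=(1+\kappa)b$.

Suppose that $\mathcal W(\omega)\le e^{-b'\omega}$ for all large $\omega$, and take $b<b''<b'$. The function $\mathcal W$ is bounded and even. By Fubini's theorem,

$$\int e^{b''|\omega|}|W_{y,R}(\omega)|\,d\omega<\infty\quad\text{almost surely on }\mathcal E .$$

By Fourier inversion, $\psi(y,\cdot)p_{y,R}$ extends analytically to $|\operatorname{Im}z|<b''$. Since $p_{y,R}$ is entire and has no zeros, so does $\psi(y,\cdot)$. This contradicts the assumption.

There are therefore arbitrarily large $\omega$ with $\mathcal W(\omega)>e^{-b'\omega}$. For each of them, take $n$ with $\bar\omega_n\le\omega<\bar\omega_{n+1}$. Lemma 4 gives

$$\Delta_n\ge c(\log n)^{-1/2}(n+1)^{-(1-\kappa^2)/2},$$

which proves (b).

(c) Both scores have period $2ib$. In $0<\operatorname{Im}z<2b$, each has exactly one pole, which is simple and lies on $\operatorname{Im}z=b$. Move the contour in $W_{y,R}$ to $\operatorname{Im}z=2b$. By the residue theorem, $e^{b\omega}|W_{y,R}(\omega)|$ has a positive limit as $\omega\to\infty$.

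Fatou's lemma gives $\mathcal W(\omega)\ge ce^{-b\omega}$ for large $\omega$. Now apply Lemma 4, noting that $d/n\ge c/\log n$ and

$$b\omega_n=\tfrac12(1+\kappa)\sqrt{d_n^*/d}\,\log n+O(\sqrt{\log n}).$$

Since $\kappa$ is arbitrary, (c) follows. ∎

**Proof of Theorem 4.** Here $\mathcal E$ has probability one and $\omega_n\le C\sqrt{\log n}$. By Lemma 4, $\mathcal W(\omega)\le Cn^{-1/2}$ for all large $n$ and all $\omega\ge C\sqrt{\log n}$. Hence $\mathcal W(\omega)\le Ce^{-2c\omega^2}$ for some $c>0$.

By Fubini's theorem, $\int e^{c\omega^2}|W_{y,1}(\omega)|\,d\omega<\infty$ for almost every $y$. Fourier inversion extends $\psi(y,\cdot)p_{y,1}$ to an entire function bounded by $C_y\exp\{(\operatorname{Im}z)^2/(4c)\}$. The normal density $p_{y,1}$ has bounded mean and fixed variance, so $|1/p_{y,1}(z)|\le C\exp(C|z|^2)$. Multiplying the two bounds completes the proof. ∎
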